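# Can a Prior Repair Joint Estimation in the Rasch Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint estimation of abilities and difficulties in the Rasch model is usually stabilized by a prior on the abilities. Without a prior, the difficulty estimates are inconsistent when each user answers a bounded number of items. We ask how much of this bias a prior can remove. If users answer about $k$ items and abilities have density $g$, a fixed smooth log-concave prior leaves a bias of order $1/k$, even when it equals $g$. The one exception is the prior proportional to $\sqrt g$, whose bias is $O(1/k^2)$. For Gaussian abilities, the ridge parameter should therefore be half the true precision. We then allow arbitrary priors, including those chosen from the data and the true parameters. For Gaussian abilities and a long complete test with $m$ well-spread items, none of them gives consistency, and the least attainable bias is $\exp(-\Theta(\sqrt{m\log m}))$. The obstruction disappears once the penalty may couple abilities with difficulties.

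## 1. Introduction

Item response theory (IRT) explains a table of right and wrong answers through the abilities of users and the difficulties of items. In the Rasch model, a user of ability $\theta$ solves an item of difficulty $\beta$ with probability
$$\mathbb P(X=1\mid\theta,\beta)=\sigma(\theta-\beta),\qquad \sigma(x)=1/(1+e^{-x}).$$

Maximizing the likelihood over all parameters is inconsistent when the number of users grows and the test stays fixed (Ghosh, 1995). Conditional and spectral methods avoid this by eliminating the abilities (Andersen, 1970; Nguyen & Zhang, 2022). Recently, Agarwal et al. (2026) made a case for returning to joint estimation. They add a Gaussian prior, approach the posterior mode with a Pólya-Gamma EM algorithm (PGEM), and report good performance on sparse data. Their prior serves to keep the estimates finite, and their guarantees measure distance to the optimum of the regularized objective. Its effect on the distance to the true difficulties is left open. Appendix A reviews related work.

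In this work, we ask which ability prior makes that distance smallest, and whether any prior makes it vanish. There are three answers.

1. Among fixed regular priors, only the **square root** of the ability density cancels the first-order bias. For $\mathcal N(0,s^2)$ abilities and prior precision $\nu$, that bias is proportional to $1-2\nu s^2$.
2. Among **all** priors, the best bias on a complete test with Gaussian abilities is $\exp(-\Theta(\sqrt{m\log m}))$. It is smaller than every power of $1/m$, but it is not zero.
3. An explicit penalty that also depends on the difficulties being optimized removes the bias exactly.

**Organization.** Section 2 defines the estimator, and Section 3 relates its bias to numerical integration. Section 4 states the results. Appendices B–E contain the proofs.

## 2. Problem Formulation

**Notation.** Write $[m]=\{1,\dots,m\}$, $L=\log m$, $\psi(x)=\log(1+e^x)$ and $\operatorname{osc}(\mathbf v)=\max_i v_i-\min_i v_i$. Positive constants $c,C$ may change between lines. They depend only on $g,B,\nu_0$, on $V$ when it is assumed regular, and on $\gamma$ when it appears.

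There are $n$ users with i.i.d. abilities $\theta_l^*$, of density $g$ and distribution function $G$. The difficulties $\boldsymbol\beta^*\in[-B,B]^m$ sum to zero. Each response $X_{li}$ is observed independently with probability $p$. User $l$ answers the set $S_l$ and has score $R_l=\sum_{i\in S_l}X_{li}$. Put $k=mp$.

Given an ability prior $e^{-V}$, with $V:\mathbb R\to(-\infty,\infty]$ not identically infinite, and a fixed $\nu_0>0$, define
$$\mathcal J(\boldsymbol\theta,\boldsymbol\beta)=\sum_{l=1}^n\Big\{\sum_{i\in S_l}\big[X_{li}(\theta_l-\beta_i)-\psi(\theta_l-\beta_i)\big]-V(\theta_l)\Big\}-\frac{\nu_0}{2}\|\boldsymbol\beta\|_2^2 .$$
A *joint MAP estimate* $(\hat{\boldsymbol\theta},\hat{\boldsymbol\beta})$ is a global maximizer subject to $\sum_i\beta_i=0$. The prior of Agarwal et al. (2026) is $V(\theta)=\nu\theta^2/2$ with $\nu_0=\nu$. We do not divide the log-likelihood by the number of responses, so $\nu$ is the actual prior precision.

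We call $(g,V)$ *regular* if two conditions hold:

- $g\in C^1$, and $\int(g+|g'|)e^{a|\theta|}d\theta<\infty$ for every $a$.
- $V\in C^5$ is convex, $e^{-V}$ is integrable, and the first five derivatives of $V$ grow at most exponentially.

We call $\boldsymbol\beta^*$ *$\gamma$-spread* if, for each integer $D\le m^{2/3}$, some $D$ difficulties are pairwise at least $\gamma/D$ apart. An evenly spaced grid on $[-B,B]$ is an example.

## 3. Joint Estimation as Quadrature

Whatever the prior, $\mathcal J$ is smooth in $\boldsymbol\beta$. Every maximizer therefore satisfies, for some multiplier $\lambda$,
$$\sum_{l:\,i\in S_l}\big[\sigma(\hat\theta_l-\hat\beta_i)-X_{li}\big]-\nu_0\hat\beta_i=\lambda\qquad(i\in[m]).\tag{1}$$

Let $p=1$, and let $w_r=\mathbb P(R=r)$ be the population score distribution. If users with score $r$ receive ability $x_r$, the population residual of (1) at the truth is
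$$\mathcal E_i(\mathbf x)=\sum_{r=0}^m w_r\,\sigma(x_r-\beta_i^*)-\int\sigma(\theta-\beta_i^*)g(\theta)\,d\theta .\tag{2}$$
This is the error of a quadrature rule for $g$, and consistency requires $\operatorname{osc}\mathcal E=0$. A prior can move the nodes $x_r$, but it cannot change the weights $w_r$.

We will also use the shape of the score distribution. We have $\mathbb P_\theta(R=r)\propto e_re^{r\theta}$, where $e_r$ is the $r$-th elementary symmetric polynomial in the $e^{-\beta_i}$. By Newton's inequalities, $\vartheta_r=\log(e_r/e_{r+1})$ increases in $r$. The distribution is thus unimodal and, with $\vartheta_{-1}=-\infty$ and $\vartheta_m=\infty$,
$$r\text{ is a mode exactly when }\vartheta_{r-1}\le\theta\le\vartheta_r.\tag{3}$$

## 4. Theoretical Analysis

Let $u(\theta)=\sum_i\sigma(\theta-\beta_i^*)$ and $\bar I=u'/m$, and define
$$b_i=-\int\Big(gV'+\frac{g'}2\Big)(\theta)\,\frac{\sigma'(\theta-\beta_i^*)}{\bar I(\theta)}\,d\theta .$$
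The analysis rests on four properties. In the first, $\theta_l(\boldsymbol\beta)$ is the maximizing ability of user $l$ at fixed difficulties.

**Property 1.** *[Score expansion] If $(g,V)$ is regular and $k\ge1$, then*
$$\mathbb E\big[\sigma(\theta_l(\boldsymbol\beta^*)-\beta_i^*)-X_{li}\ \big|\ i\in S_l\big]=b_i/k+O(k^{-2}).$$

The other three assume $p=1$, $g=\mathcal N(0,s^2)$ and large $m$. Let $\rho$ be the density of $\sigma(\theta^*)$ on $(0,1)$, and put $\|Q\|=\int_0^1|Q|\rho$. Let $F_r=w_0+\dots+w_r$ and $q_r=G^{-1}(F_r)$, with $q_{-1}=-\infty$ and $q_m=\infty$.

**Property 2.** *[No light weights] With $T_*=\log(m/L)$, every $w_r$ is at least $m^{-C}g(T_*)$.*

**Property 3.** *[Fine quantiles] There is a constant $\kappa_0$ such that, with $T=\log(m/(\kappa_0L))$,*
$$w_r\le C\rho(\sigma(t))/m\qquad\text{for all }t\in[q_{r-1},q_r]\cap[-T,T].$$
*Moreover, $u(q_r)-u(q_{r-1})\to1$ as $m\to\infty$, uniformly in $\boldsymbol\beta^*$ and over cells $[q_{r-1},q_r]$ that meet a fixed bounded interval.*

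**Property 4.** *[Markov inequality] For large $d$, every polynomial $Q$ of degree at most $d$ satisfies*
$$\|Q'\|\le C\frac{d^2}{\log d}\|Q\|.$$

Property 1 identifies the best fixed prior.

**Theorem 4.1.** *Let $(g,V)$ be regular, $\delta\in(0,\frac12)$, $k\ge C$ and $np^2\ge C\log(m/\delta)$. Put $\varepsilon=k^{-2}+\sqrt{\log(m/\delta)/(np)}$. With probability at least $1-\delta$,*
$$c\,\frac{\operatorname{osc}(\mathbf b)}k-C\varepsilon\ \le\ \|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|_\infty\ \le\ C\,\frac{\operatorname{osc}(\mathbf b)}k+C\varepsilon .$$

*(a) If $e^{-V}\propto\sqrt g$, then $\mathbf b=0$ for every $\boldsymbol\beta^*$.*

*(b) For any other $V$, $\liminf_{m\to\infty}\operatorname{osc}(\mathbf b)>0$ whenever the empirical law of the difficulties converges to a law with infinite support.*

*(c) If $g=\mathcal N(0,s^2)$ and $V=\nu\theta^2/2$, then $\mathbf b=(1-2\nu s^2)\mathbf b^0$. Here $\mathbf b^0$ does not depend on $\nu$, and $\operatorname{osc}(\mathbf b^0)\ge c\|\boldsymbol\beta^*\|_2/\sqrt m$.*

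By (c), passing from a very weak prior to the correctly specified one only reverses the sign of $\mathbf b$. The choice $\nu=1/(2s^2)$ cancels it and leaves the form of the PGEM updates unchanged. With this choice, the error stays of order $\sqrt{\log(m/\delta)/(np)}$ up to $np\asymp k^4$. In the setting of (b), every other regular prior loses that rate once $np\gg k^2\log(m/\delta)$.

The next two theorems determine what remains when the prior is unrestricted.

**Theorem 4.2.** *Let $p=1$, $g=\mathcal N(0,s^2)$ and $m\ge m_0(s,B)$. If $\boldsymbol\beta^*$ is $\gamma$-spread, then almost surely*
$$\liminf_{n\to\infty}\ \inf\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|_\infty\ \ge\ \exp\big(-C\sqrt{m\log m}\big),$$
*where the infimum runs over all $V$ and all joint MAP estimates. If the difficulties are merely distinct, the left side is still positive.*

The infimum is taken after the data are seen, so it covers empirical Bayes and oracle priors.

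**Theorem 4.3.** *Let $p=1$, $g=\mathcal N(0,s^2)$ and $m\ge m_0(s,B)$. For every $\boldsymbol\beta^*$ there is a proper prior, depending only on $m,s,B,\boldsymbol\beta^*$, whose joint MAP estimates almost surely satisfy*
$$\limsup_{n\to\infty}\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|_\infty\le\exp\big(-c\sqrt{m\log m}\big).$$

*Proof (Sketch of Theorems 4.2 and 4.3).* About $\sqrt{m\log m}$ item curves can be combined into a test function concentrated far in the lower tail of $g$. An accurate rule needs a node there, but by Property 2 every available weight is too heavy for that region. Conversely, Properties 3 and 4 allow a small perturbation of the quantiles that is exact for polynomials of degree $c\sqrt{m\log m}$ in $\sigma(\theta)$. We build a prior that selects these nodes and show that the global maximizer is close to the truth. The full proofs are in Appendices D and E. $\square$

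The barrier comes from using a prior that is a function of $\theta$ alone.

**Theorem 4.4.** *In $\mathcal J$, replace $V(\theta_l)$ by $\log\max_r\mathbb P_{\theta_l,\boldsymbol\beta}(R_l=r\mid S_l)$. Then $\max_{\boldsymbol\theta}\mathcal J$ equals the conditional log-likelihood given the scores, minus $\nu_0\|\boldsymbol\beta\|_2^2/2$. Hence $\hat{\boldsymbol\beta}$ is consistent for every $g$, $m\ge2$ and $p>0$.*

*Proof.* The score is sufficient for $\theta_l$, so user $l$ contributes
$$\log\mathbb P_{\boldsymbol\beta}(X_l\mid R_l,S_l)+\log\frac{\mathbb P_{\theta_l,\boldsymbol\beta}(R=R_l\mid S_l)}{\max_r\mathbb P_{\theta_l,\boldsymbol\beta}(R=r\mid S_l)}.$$
By (3), applied to $S_l$, the second term has maximum zero. The remaining objective is concave. Divided by $n$, it converges to a constant minus a conditional Kullback–Leibler divergence. Among centered vectors, this divergence vanishes only at $\boldsymbol\beta^*$, because the law given $S=[m]$ and $R=1$ identifies all differences. Concavity gives convergence of the maximizers. $\square$

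## 5. Conclusion

The ability prior that best serves item calibration is the square root of the population density. Tailoring the prior further makes the bias smaller than any power of the test length, but a quadrature obstruction keeps it positive.

The square-root rule requires knowledge of $g$, which for Gaussian abilities means its mean and variance. The prior in Theorem 4.3 depends on the truth, so it establishes sharpness and is not a procedure. We have not estimated $m_0$ or run experiments. Whether the barrier persists under random missingness remains open.

## Impact Statement

This work is theoretical. The square-root prior targets item difficulties and need not give the best estimate of an individual's ability. Individuals can be rescored after the items are calibrated.

## A. Related Work

With a Gaussian prior, joint MAP estimation is a form of penalized quasi-likelihood, whose bias was studied by Breslow & Lin (1995). The limit theorems of Ning et al. (2024) require $n/k^2\to0$ or a stronger condition, and they do not depend on the working prior variance. Theorem 4.1 concerns larger samples, where that variance determines the rate.

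The closest work on choosing priors is Arellano & Bonhomme (2009), who characterize first-order bias-reducing priors for *integrated* likelihoods. In that setting the true density works. Under maximization, Theorem 4.1 shows that its square root is needed. Bester & Hansen (2009) construct first-order penalties that involve the common parameters, and Yan et al. (2026) treat panels with two-way effects. Bonhomme et al. (2024) reach higher orders by changing the estimating equations. We know of no earlier lower bound over all ability priors, or of a matching construction. The penalty in Theorem 4.4 is a discrete analogue of the Jeffreys weight used by Warm (1989).

Weaker shrinkage is known to recover a distribution better than Bayes shrinkage does. The idea appears in Louis (1984) and, with the factor one half for additive noise, in Hyvärinen (2024), Beyler & Bach (2025) and Liang (2025). Property 1 is a counterpart for binary responses with ability-dependent information. Its useful feature is that the cancelling prior does not involve the unknown difficulties.

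Lindsay et al. (1991) used moment theory for Rasch mixtures, where both nodes and weights are free. The obstruction for prescribed weights goes back to Bernstein (1937), and Korevaar & Meyers (1993) connect such rules to exponentially small potentials. Our fixed-point construction follows the approach of Bondarenko et al. (2013) and Kane (2015). Gilboa & Peled (2017) give sharp results for equal weights and doubling densities. Here the weights are unequal and $\rho$ is not doubling. The product in the proof of Property 4 is modeled on the Stieltjes–Wigert weight.

## B. The Square-Root Prior

*Proof of Property 1.* Condition on $S\ni i$, of size $j$, and on the true ability $\theta$. Put
$$f(x)=\sigma(x-\beta_i^*),\qquad u_S(x)=\sum_{i'\in S}\sigma(x-\beta_{i'}^*),\qquad I=u_S',\qquad \Gamma=(u_S+V')/j.$$
The estimated ability is $\Gamma^{-1}(R/j)$. Write $O_\theta$ for a bound with constant $Ce^{C|\theta|}$.

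On $[\theta-1,\theta+1]$ we have $\Gamma'\ge I/j\ge ce^{-|\theta|}$. So $\phi=f\circ\Gamma^{-1}$ has four derivatives of size $O_\theta(1)$ within distance $ce^{-|\theta|}$ of $\Gamma(\theta)$. Because $\phi$ is bounded, its cubic Taylor expansion at $\Gamma(\theta)$ has remainder $O_\theta(Z^4)$ for every value of $Z=R/j-\Gamma(\theta)$. Also,
$$\mathbb EZ=-V'/j,\qquad \mathbb EZ^2=I/j^2+O_\theta(j^{-2}),\qquad|\mathbb EZ^3|+\mathbb EZ^4=O_\theta(j^{-2}).$$
Insert $\phi'=f'/\Gamma'$ and $\phi''=f''/\Gamma'^2-f'\Gamma''/\Gamma'^3$, using $(\Gamma',\Gamma'')=(I,I')/j+O_\theta(1/j)$. This gives
$$\mathbb E\phi(R/j)-f(\theta)=\tfrac12(f'/I)'-V'f'/I+O_\theta(j^{-2}).$$
Integrate against $g$, and integrate the first term by parts. The result is $-\int(gV'+g'/2)f'/I+O(j^{-2})$.

It remains to average over $S\ni i$. Since $|S|=1+\mathrm{Bin}(m-1,p)$, we have $\mathbb E|S|^{-2}\le2/k^2$. The ratio $Y=I(\theta)/\bar I(\theta)$ is a sum over $S$ of numbers in $[e^{-2B},e^{2B}]$ whose average over $[m]$ is one. Hence $\mathbb EY=k+O(1)$, $\mathbb E(Y-k)^4=O(k^2)$ and $\mathbb EY^{-2}=O(k^{-2})$. The identity
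$$\frac1Y=\frac1k-\frac{Y-k}{k^2}+\frac{(Y-k)^2}{k^2Y}$$
and Cauchy–Schwarz give $\mathbb E[1/Y]=1/k+O(k^{-2})$, uniformly in $\theta$. $\square$

*Proof of Theorem 4.1.* Discard users with no responses. Let $\Psi_i(\boldsymbol\beta)$ be the left side of (1) at $(\boldsymbol\theta(\boldsymbol\beta),\boldsymbol\beta)$, divided by $np$. Property 1 and Bernstein's concentration inequality give, with probability at least $1-\delta/2$,
$$\|\Psi(\boldsymbol\beta^*)-\mathbf b/k\|_\infty\le C\varepsilon.\tag{4}$$

Put $z_{li}=\mathbb 1\{i\in S_l\}\sigma'(\theta_l(\boldsymbol\beta)-\beta_i)$. Implicit differentiation yields
$$H:=-\nabla\Psi=\frac1{np}\Big[\nu_0\,\mathrm{Id}+\sum_l\Big(\operatorname{diag}(\mathbf z_l)-\frac{\mathbf z_l\mathbf z_l^\top}{\mathbf 1^\top\mathbf z_l+V''(\theta_l(\boldsymbol\beta))}\Big)\Big].$$
This matrix has nonpositive off-diagonal entries and nonnegative row sums.

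Call a user *good* if $|S_l|\le2k$ and $R_l/|S_l|\in[c_0,1-c_0]$. For small $c_0$ and $k\ge C$, Chebyshev's inequality shows that a user who answers two given items is good with probability at least $1/4$. By Chernoff bounds, with probability at least $1-\delta/2$, every pair of items shares at least $np^2/8$ good users and every item has at most $2np$ responses. On this event, the absolute row sums of $H$ are at most $C$.

Suppose $\|\boldsymbol\beta\|_\infty\le B+1$. A good user's $\theta_l(\boldsymbol\beta)$ lies between its unpenalized estimate and a minimizer of $V$, so it is bounded by $C$. Each good user therefore contributes at least $c/(knp)$ to $-H_{ij}$ for every pair answered. Thus $-H_{ij}\ge c/m$ for $i\ne j$.

Let $\boldsymbol\Delta=\hat{\boldsymbol\beta}-\boldsymbol\beta^*$, and let $\bar H$ be the average of $H$ on the segment from $\boldsymbol\beta^*$ to $\hat{\boldsymbol\beta}$. By (1), $\bar H\boldsymbol\Delta$ differs from $\Psi(\boldsymbol\beta^*)$ by a constant vector. Moreover, $-\bar H_{ij}\ge\eta/m$ for $i\ne j$, where $\eta=c\min(1,1/\|\boldsymbol\Delta\|_\infty)$. Since $\sum_j\Delta_j=0$, at a largest coordinate we get
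$$(\bar H\boldsymbol\Delta)_i\ge\frac\eta m\sum_j(\Delta_i-\Delta_j)=\eta\Delta_i.$$
The reverse inequality holds at a smallest coordinate. Therefore
$$c\min(1,\|\boldsymbol\Delta\|_\infty)\le\operatorname{osc}\Psi(\boldsymbol\beta^*)\le C\|\boldsymbol\Delta\|_\infty.$$
As $\|\mathbf b\|_\infty\le C$, the hypotheses and (4) force $\|\boldsymbol\Delta\|_\infty<1$, and both bounds follow.

Part (a) is immediate. For (b), put $\zeta=gV'+g'/2$, and let $\bar I_\infty\ge ce^{-|\theta|}$ be the limit of $\bar I$. By dominated convergence, $b_i=\mathsf b(\beta_i^*)+o(1)$ uniformly in $i$, where $\mathsf b=-(\zeta/\bar I_\infty)*\sigma'$. Since $\zeta/\bar I_\infty$ is integrable, $\mathsf b$ is real analytic and vanishes at infinity.

If $\liminf\operatorname{osc}(\mathbf b)=0$, then $\mathsf b$ is constant on an infinite compact set, and so $\mathsf b\equiv0$. The Fourier transform $\pi\xi/\sinh\pi\xi$ of $\sigma'$ has no real zero. Hence $\zeta\equiv0$, which means $(ge^{2V})'=0$.

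For (c), put $\sigma_i=\sigma(\theta-\beta_i^*)$ and $\lambda_i=\sigma_i'/u'$. Gaussian integration by parts gives $b_i=(1-2\nu s^2)b_i^0$ with $b_i^0=\frac m2\mathbb E\lambda_i'(\theta^*)$. Using $\sigma_i''=\sigma_i'(1-2\sigma_i)$,
$$\sum_i\beta_i^*\lambda_i'=\sum_{i,j}\lambda_i\lambda_j(\beta_i^*-\beta_j^*)(\sigma_j-\sigma_i).$$
Each term is nonnegative, and for $|\theta|\le1$ it is at least $c(\beta_i^*-\beta_j^*)^2/m^2$. Since $\boldsymbol\beta^*$ is centered,
$$c\|\boldsymbol\beta^*\|_2^2\le\langle\boldsymbol\beta^*,\mathbf b^0\rangle\le\sqrt m\,\|\boldsymbol\beta^*\|_2\operatorname{osc}(\mathbf b^0).\qquad\square$$

## C. Score Weights and the Markov Inequality

From here on, $p=1$, $g=\mathcal N(0,s^2)$ and $m$ is large. For $t\le0$ we use the Gaussian bounds
$$G(t)\asymp\frac{g(t)}{1+|t|},\qquad g(\theta)\le g(t)e^{|t|(\theta-t)/s^2}.\tag{5}$$

*Proof of Property 2.* For each $r$ we find $\theta\in[-T_*,T_*]$ with $\mathbb P_\theta(R=r)\ge m^{-C}$. If $r$ is a mode for some $\theta$ in this interval, its probability there is at least $1/(m+1)$. If $\vartheta_r<-T_*$, unimodality gives
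$$\mathbb P_{-T_*}(R=r)\ge\mathbb P_{-T_*}(R=0)\ge\exp(-e^BL).$$
The remaining case is symmetric. Since $|\partial_\theta\log\mathbb P_\theta(R=r)|\le m$, integrating over an adjacent subinterval of $[-T_*,T_*]$ of length $1/m$ proves the claim. $\square$

*Proof of Property 3.* By symmetry take $t\le0$. We know that $F_{r-1}\le G(t)\le F_r$.

First we show $r>u(t-1)/2$. Otherwise, Chernoff's bound gives $\mathbb P_\theta(R\le r)\le e^{-u(\theta)/8}$ for $\theta\ge t-1$. On $[t-1,0]$,
$$u(\theta)\ge cme^\theta\ge c\kappa_0L(2+\theta-t).$$
For large $\kappa_0$, (5) then gives $g(\theta)e^{-u(\theta)/8}\le g(t)m^{-(2+\theta-t)}$ on that interval. The range $\theta>0$ contributes at most $e^{-cm}$ to $F_r$. Thus $F_r\le G(t-1)+2g(t)/m$. This is less than $G(t)$, because $G(t)-G(t-1)\ge cg(t)/L$. The contradiction proves $r\ge cme^t$.

Next consider the probability density
$$f_r(\theta)=\partial_\theta\mathbb P_\theta(R\ge r)=\sum_i(1-\sigma_i)\,\mathbb P_\theta(X_i=1,R=r)\ge c\,r\,e^{-\theta_+}\,\mathbb P_\theta(R=r).$$
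Integration by parts gives $\int Gf_r=F_{r-1}\le G(t)$. Considering $\theta\le t$, $t\le\theta\le0$ and $\theta\ge0$ separately, we have
$$g(\theta)e^{\theta_+}\le g(t)+C(1+|t|)G(\theta).$$
Consequently,
$$w_r\le\frac Cr\big[g(t)+(1+|t|)G(t)\big]\le\frac{Cg(t)}{me^t}\le\frac{C\rho(\sigma(t))}m .$$

For the last claim, let $z_r=u^{-1}(r)$. The variable $u(\theta^*)/m$ has bounded density, and $\mathbb E(R-u(\theta^*))^2\le m$. So $F_r$ and $F_{r-1}$ both equal $G(z_r)+o(1)$, uniformly in $r$. On the cells in question, $q_r$ and $q_{r-1}$ are therefore $z_r+o(1)$.

A sum of independent Bernoulli variables with integer mean and variance $v$ equals its mean with probability $(1+o(1))/\sqrt{2\pi v}$, uniformly as $v\to\infty$ (see Pitman, 1997). We apply this with $v=u'(z_r)\asymp m$. Also,
$$\mathbb P_\theta(R=r)=\mathbb P_{z_r}(R=r)\exp\Big(-\int_{z_r}^\theta(u-r)\Big).$$
Since $|u''|\le u'$, Laplace's method gives $w_r\sim g(z_r)/u'(z_r)$ uniformly. Comparing this with $w_r=G(q_r)-G(q_{r-1})$ finishes the proof. $\square$

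*Proof of Property 4.* We first replace $\rho$ by a polynomial. Put $t=y(1-y)$, $\ell=\log(1/t)$ and $a_j=e^{-(j+1/2)s^2}$. Since $|\operatorname{logit}y|=\ell+O(t)$,
$$-\log\rho=\frac{\ell^2}{2s^2}-\ell+O(1)=\sum_{j\ge1}\big(\ell-(j+\tfrac12)s^2\big)_++O(1)=\sum_{j\ge1}\log\Big(1+\frac{a_j}t\Big)+O(1).$$
Let $J\asymp\log d$ be the last index with $a_J\ge d^{-2}$. Let $\mathsf T_n$ be the Chebyshev polynomial, and set
$$n_j=\Big\lceil\frac{J-j+3}{\sqrt{a_j}}\Big\rceil,\qquad \Omega=\prod_{j=1}^J\frac t{t+a_j}\Big(1-\frac{\mathsf T_{n_j}(1-8t)}{\mathsf T_{n_j}(1+8a_j)}\Big).$$
The poles cancel, so $\Omega$ is a polynomial divisible by $t^J$. Its degree is $O(d)$ because $\sum_j n_j\le Cd$. Furthermore, $\mathsf T_{n_j}(1+8a_j)\ge\frac12e^{J-j+3}$, so the bracketed factors have product $\asymp1$. Thus $\rho\le C\Omega$ everywhere, and $\Omega\le C\rho$ where $t\ge d^{-2}$.

Substitute $y=\sin^2(\varphi/2)$, so that $t=\frac14\sin^2\varphi$ and $1-8t=\cos2\varphi$. Logarithmic differentiation gives $|\partial_\varphi\Omega|\le(2J/\sin\varphi+Cd)\Omega$ on $(0,\pi)$.

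A trigonometric polynomial $U$ of degree at most $N$ satisfies $\|U'\|_1\le N\|U\|_1$ (Zygmund, 1959, Ch. X). If $U$ vanishes to order $J$ at $0$, Taylor's formula therefore gives
$$|U(\varphi)|\le\frac{|\varphi|^{J-1}N^J}{(J-1)!}\|U\|_1.$$
If it also vanishes to order $J$ at $\pi$, the points within $J/(8N)$ of $0$ or $\pi$ carry at most a fraction $4(e/8)^J\le\frac12$ of $\|U\|_1$. So at least half of $\|U\|_1$ lies where $|\sin\varphi|\ge J/(13N)$.

Apply this to $Q\Omega/\sin\varphi$ and to $Q\Omega$, with $N\asymp d$:
$$\begin{aligned}\int_0^1|Q'|\Omega\,dy&\le\int_0^\pi|\partial_\varphi(Q\Omega)|\,d\varphi+\int_0^\pi|Q\,\partial_\varphi\Omega|\,d\varphi\\&\le Cd\int_0^\pi|Q\Omega|\,d\varphi\ \le\ \frac{Cd^2}J\int_0^1|Q|\Omega\,dy.\end{aligned}$$
Applying it once more, to $Q\Omega\sin\varphi$, shows that at least half of the last integral comes from $t\ge cJ^2/d^2\ge d^{-2}$. There $\Omega\le C\rho$. $\square$

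## D. Proof of Theorem 4.2

### D.1. Two Test Functions

In this appendix $y=\sigma(\theta-B-1)$, $\alpha=L/s^2$ and $J=\lceil4\alpha+6\rceil$. With $y=\sin^2\varphi$, define
$$W_N(y)=\Big(\frac{\sin N\varphi}{N\sin\varphi}\Big)^{2J}.$$
This is a polynomial of degree $J(N-1)$. It satisfies $0\le W_N\le\min(1,(N^2y)^{-J})$, and $W_N\ge e^{-J}$ when $N^2y\le1$.

Take $N'=\lceil\kappa\sqrt{m/L}\rceil$, $N=10N'$ and $D=JN\asymp\sqrt{mL}$, where the constant $\kappa$ is chosen below. Put $v=N^2y$. Let $\theta_N\in[-L,0]$ be the ability at which $v=1$, and define $\theta_{N'}$ analogously.

By (5), $g(\theta)\le g(\theta_N)(2v)^\alpha$ on $[\theta_N,0]$. In particular, $g(0)\le g(\theta_N)(2v)^\alpha$ for $\theta\ge0$. Hence every $F\ge0$ supported on $\{v\ge1\}$ satisfies
$$\int Fg\le CL\,g(\theta_N)\sup\,(2v)^\alpha F.\tag{6}$$
The same holds with $N'$ in place of $N$.

Choose $D$ items with distinct difficulties, $\gamma/D$ apart in the spread case, and label them $1,\dots,D$ in order. With $a_j=e^{B+1-\beta_j^*}-1\in[1,e^{2B+1}]$,
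$$\sigma(\theta-\beta_j^*)=\frac{(1+a_j)y}{1+a_jy}.$$
Define
$$P_1=(1-y)\,v\,(v-10^{-J})(100-v)\,W_N,\qquad P_2=(1-y)\,v\,W_{N'},$$
and let $f_1,f_2$ be these polynomials divided by $\prod_{j\le D}(1+a_jy)$. This product is at least 1. It is at most 2 for $v\le100$, since $D/N^2\to0$. Call $\{10^{-J}<v<100\}$ the *window*, and consider any rule with weights $w_r$ and nodes $x_r$.

**No node lies in the window.** Then $\sum_r w_rf_1(x_r)\le0$. The interval $[\theta_N-1/L,\theta_N]$ contributes at least $ce^{-J}g(\theta_N)/L$ to $\int f_1g$. The negative contribution from $v\le10^{-J}$ is at most $C10^{-J}g(\theta_N)$ in size. For $v\ge100$ we have $(2v)^\alpha v^{3-J}\le10^{-J}$, so (6) bounds that contribution by $CL10^{-J}g(\theta_N)$. Since $J\asymp L$, it follows that $\int f_1g\ge e^{-2J}g(\theta_N)$.

**Some node lies in the window.** Property 2 and $f_2\ge0$ give
$$\sum_r w_rf_2(x_r)\ge c\,(10e)^{-J}m^{-C}g(T_*).$$
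On the other hand, (5) and (6) give $\int f_2g\le CL2^\alpha g(\theta_{N'})$. The prefactors in these two bounds are controlled by powers of $m$ whose exponents do not depend on $\kappa$. Since $|\theta_{N'}|=T_*+2\log\kappa-B-1+o(1)$, a large $\kappa$ makes $g(\theta_{N'})/g(T_*)$ smaller than any prescribed power of $1/m$. Fix $\kappa$ so that the integral is at most half the displayed lower bound.

In either case, the rule has error at least $e^{-CL^2}$ on some $f\in\{f_1,f_2\}$.

### D.2. From Test Functions to Items

The numerator $P$ of $f$ has degree at most $D$ and vanishes at $0$ and $1$. Partial fractions give
$$f=\sum_{j\le D}c_j\,\sigma(\theta-\beta_j^*),\qquad c_j=\frac{-a_jP(-1/a_j)}{(1+a_j)\prod_{i\ne j}(1-a_i/a_j)},\qquad\sum_jc_j=0.$$
So the error on $f$ is at most $\sum_j|c_j|\operatorname{osc}\mathcal E(\mathbf x)$. This already bounds $\operatorname{osc}\mathcal E$ away from zero, uniformly in $\mathbf x$.

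Chebyshev's growth inequality gives $|P(-1/a_j)|\le6^D\max_{[0,1]}|P|\le e^{CD}$. In the spread case,
$$\prod_{i\ne j}|a_i-a_j|\ge(\gamma/D)^{D-1}(j-1)!\,(D-j)!\ge e^{-CD}.$$
Therefore
$$\operatorname{osc}\mathcal E(\mathbf x)\ge e^{-CD}\qquad\text{for all }\mathbf x.\tag{7}$$

### D.3. From Items to the Estimator

We may assume that $\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|_\infty$ is less than half the smallest gap among the chosen items, since otherwise the claim holds. Then $\hat{\boldsymbol\beta}$ is bounded and takes at least three values.

Suppose two users with the same score receive abilities $x\ne x'$. Their terms in $\mathcal J(\cdot,\hat{\boldsymbol\beta})$ agree up to a constant, so giving both the ability $x'$ produces another maximizer. Subtracting the two instances of (1) shows that $\sigma(x-\hat\beta_i)-\sigma(x'-\hat\beta_i)$ does not depend on $i$. But
$$\sigma(x-\beta)-\sigma(x'-\beta)=\frac{\sinh\frac{x-x'}2}{\cosh\frac{x-x'}2+\cosh(\beta-\frac{x+x'}2)}$$
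takes each value at most twice, a contradiction. Hence $\hat\theta_l=x_{R_l}$ for some nodes $\mathbf x$.

Divide (1) by $n$. The empirical score frequencies and item means converge almost surely, and neither involves $V$. As $\sigma$ is $\frac14$-Lipschitz,
$$\operatorname{osc}\mathcal E(\mathbf x)\le\tfrac12\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|_\infty+o(1),$$
uniformly over priors and maximizers. Combining this with Section D.2 proves both claims. $\square$

## E. Proof of Theorem 4.3

### E.1. An Exact Quadrature Rule

Now $y=\sigma(\theta)$. Clip $q_r$ to $[-T,T]$, let $y_r$ be its image under $\sigma$, and put $\mu=\sum_rw_r\delta_{y_r}$. Then
$$\Big|\mu[0,y]-\int_0^y\rho\Big|\le\frac{C_1\rho(y)}m,\qquad 0\le y_r-y_{r-1}\le\frac{C_1}m.\tag{8}$$
The first bound follows from Property 3 between the clipping points. Outside them it follows from (5), since $\sigma(-T)/T\le C/m$. The second follows from Property 3 and $w_r\ge(y_r-y_{r-1})\min_{[y_{r-1},y_r]}\rho$.

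Fix $\epsilon\in(0,1)$, to be chosen in Section E.3. Put $\Lambda=8C_1$ and $\omega=\Lambda/(\epsilon m)$, and define the compact convex set
$$\mathcal V=\{\mathbf v:\ |v_r|\le\Lambda/m,\ \ |v_r-v_{r-1}|\le\epsilon(y_r-y_{r-1})\text{ for all }r\}.$$
We claim that, for some $\mathbf v\in\mathcal V$, the nodes $y_r+v_r$ integrate every polynomial of degree at most $d=\lfloor c_\epsilon\sqrt{mL}\rfloor$ exactly against $\rho$.

The $y_r$ are at distance at least $cL/m$ from $0$ and $1$. So $|\rho'/\rho|\le Cm$ within $3\omega$ of any of them, and (8) gives $\mu[y-\omega,y+\omega]\le C_\epsilon\rho(y)/m$ for every $y\in(0,1)$. By Property 4, $\|Q'\|\le Cc_\epsilon^2m\|Q\|$ when $\deg Q<d$. For small $c_\epsilon$, it follows that
$$\sum_rw_r\int_{y_r-\omega}^{y_r+\omega}|Q'|\le\frac{\|Q\|}8,\qquad\sum_rw_r|Q(y_r)|\ge\|Q\|-\frac{C_1}m\|Q'\|\ge\frac{\|Q\|}2.\tag{9}$$

For $Q=P'$, split the quadrature error on $P$ into two linear functionals of $Q$:
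$$\mathcal T\mathbf v(Q)=\sum_rw_rQ(y_r)v_r,\qquad\mathcal N_{\mathbf v}(Q)=\sum_rw_r\big[P(y_r+v_r)-Q(y_r)v_r\big]-\int P\rho.$$
By (8) and (9), the dual norm of $\mathcal N_{\mathbf v}$ is at most $C_1/m+\Lambda/(8m)=\Lambda/(4m)$.

Given $Q\ne0$ with real zero set $Z$, take
$$v_r=\operatorname{sgn}Q(y_r)\,\min\{\Lambda/m,\ \epsilon\operatorname{dist}(y_r,Z)\}.$$
This vector lies in $\mathcal V$. By the first inequality in (9), nodes within $\omega$ of $Z$ contribute at most $\|Q\|/8$ to $\sum_rw_r|Q(y_r)|$. Hence $\mathcal T\mathbf v(Q)\ge\Lambda\|Q\|/(4m)$. By the separation theorem, $\mathcal T(\mathcal V)$ contains the closed dual ball of radius $\Lambda/(4m)$.

The correspondence $\mathbf v\mapsto\{\mathbf v'\in\mathcal V:\mathcal T\mathbf v'=-\mathcal N_{\mathbf v}\}$ thus has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point, which proves the claim.

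Put $x_r=\operatorname{logit}(y_r+v_r)$, a nondecreasing sequence. Each item curve $y/(y+e^{\beta_i^*}(1-y))$ is analytic and bounded on a fixed complex neighborhood of $[0,1]$. Polynomial approximation gives
$$\|\mathcal E(\mathbf x)\|_\infty\le Ce^{-cd}.\tag{10}$$

### E.2. The Prior

As a function of $y$, $u$ has first derivative $\asymp m$ and second derivative $O(m)$. By (8), all gaps $u(x_r)-u(x_{r-1})$ are at most a constant $C_2$ independent of $\epsilon$. By Property 3, for large $m$ they are at most $1+2\epsilon$ whenever $[x_{r-1},x_r]$ meets $\{|\theta|\le\log(1/\epsilon)\}$.

Define a continuous convex function $K$ on $[x_0,x_m]$ by
$$K'(\theta)=r-1+\frac{u(\theta)-u(x_{r-1})}{u(x_r)-u(x_{r-1})}\qquad(x_{r-1}<\theta<x_r).$$
Let $A(\theta)=\sum_i\psi(\theta-\beta_i^*)$. Set $V=K-A$ on $[x_0,x_m]$ and $V=\infty$ elsewhere. Then $r$ is a subgradient of $K$ at $x_r$. With $\xi=\theta-x_r$, write
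$$D_K=K(\theta)-K(x_r)-r\xi,\qquad D_A=A(\theta)-A(x_r)-u(x_r)\xi.$$

The gap bounds give $K''\ge u'/C_2$ as measures. Since $u'\le Cme^{-|\theta|}$, they also show that the negative part of $V''$ has both supremum and integral at most $C\epsilon m$. With the convex function $h(x)=x^2/(1+|x|)$, we obtain
$$D_K\ge D_A/C_2,\qquad D_K-D_A\ge-C\epsilon m\,h(\xi).\tag{11}$$

### E.3. The Global Maximizer

The objective need not be concave, so we compare values directly. Let $\boldsymbol\Delta=\boldsymbol\beta-\boldsymbol\beta^*$ be centered, and put $\mathcal H=\sum_ih(\Delta_i)$. Moving a user with score $r$ from $(x_r,\boldsymbol\beta^*)$ to $(\theta,\boldsymbol\beta)$ lowers that user's term in $\mathcal J$ by
$$E_r-\sum_i\Delta_i\big[\sigma(x_r-\beta_i^*)-X_{li}\big],$$
where
$$E_r=D_K+\sum_i\big[\psi(\theta-\beta_i)-\psi(\theta-\beta_i^*)+\Delta_i\sigma(x_r-\beta_i^*)\big].$$

**A bound for all nodes.** Put $\zeta_i=\sigma(\theta-\beta_i^*)-\sigma(x_r-\beta_i^*)\in[-1,1]$. Pinsker's inequality gives $D_A\ge2\sum_i\zeta_i^2$. By convexity of $\psi$ and (11),
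$$E_r\ge\sum_i\big(2\zeta_i^2/C_2-\Delta_i\zeta_i\big)\ge-C_3\mathcal H,$$
with $C_3$ independent of $\epsilon$.

**A bound for nodes with $|x_r|\le\tau$.** Rewrite
$$E_r=D_K-D_A+\sum_i\big[\psi(\theta-\beta_i)-\psi(x_r-\beta_i^*)-\sigma(x_r-\beta_i^*)(\xi-\Delta_i)\big].$$
The last sum is at least $a(\tau)\Sigma$, where $\Sigma=\sum_ih(\xi-\Delta_i)$ and $a(\tau)>0$ is nonincreasing and depends only on $\tau$ and $B$. Jensen's inequality gives $\Sigma\ge mh(\xi)$. Since $h(\Delta_i)\le2h(\xi-\Delta_i)+2h(\xi)$, we also have $\mathcal H\le4\Sigma$. For $\epsilon$ small in terms of $\tau$, (11) therefore yields $E_r\ge a(\tau)\mathcal H/8$.

By (8) and $|v_r|\le\Lambda/m$, the measure $\sum_rw_r\delta_{x_r}$ converges weakly to $G$ as $m\to\infty$. Nodes in $[-1,1]$ thus carry weight greater than some constant $c_4$. Choose $\tau\ge1$ so that nodes outside $[-\tau,\tau]$ carry weight less than $c_4a(1)/(16C_3)$. Then choose $\epsilon$, and finally $m_0$. Almost surely, for large $n$,
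$$\sum_lE_{R_l}\ge cn\mathcal H\qquad\text{for all feasible }(\boldsymbol\theta,\boldsymbol\beta).$$

A maximizer exists because the abilities range over a compact set and the item penalty is coercive. Compare it with $((x_{R_l})_l,\boldsymbol\beta^*)$, bounding the item penalty below by its tangent at $\boldsymbol\beta^*$. The law of large numbers gives
$$c\,\mathcal H\le\big(\|\mathcal E(\mathbf x)\|_\infty+o(1)\big)\|\boldsymbol\Delta\|_1 .$$
Since $\mathcal H\ge h(\|\boldsymbol\Delta\|_\infty)$, (10) implies
$$\frac{\|\boldsymbol\Delta\|_\infty}{1+\|\boldsymbol\Delta\|_\infty}\le Cme^{-cd}+o(1).$$
As $d\asymp\sqrt{m\log m}$, the theorem follows. $\square$
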